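\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\p{{\mathbf{p}}}
\def\C{\overline C}

\begin{document}

\title{A Tight Trade-off between Buckets and Anarchy\\ in Stable Bicriteria Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When each player pays the bottleneck congestion plus the length of its path, a routing game may have no pure Nash equilibrium. Busch and Kannan restored equilibria by separating paths into logarithmically many buckets according to length, and asked whether other cost functions can do as well or better. We answer this in their model, where each player has a prescribed set of paths of length at most $L$. A \emph{rule} specifies which path lengths interfere with which, and charges every player the same nondecreasing function of bottleneck congestion and length. It is \emph{stable} if every instance has a pure equilibrium.
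\begin{itemize}
\item
\emph{Stability.} If all paths interfere and the cost function is homogeneous of degree one, then the rule is stable for all $L$ exactly when the function is a weighted maximum.

\item
\emph{Price of anarchy.} Let the \emph{overhead} of a rule be the least $\rho$ such that the congestion plus dilation of every pure equilibrium is at most $\rho D^*(C^*+\lg n)$. Here $C^*$ and $D^*$ are the congestion and dilation of an optimal routing, and $n$ is the number of nodes. The best overhead of a stable rule with $k$ classes of lengths is $\Theta(kL^{1/k})$ for $k\le\ln L$, and $\Theta(\log L)$ for all larger $k$. The unstable sum rule has overhead at most $8$. Thus stability costs a factor $\Theta(L)$ without buckets, and the sum-bucket game has optimal overhead, up to a constant, among all stable rules.
\end{itemize}
\end{abstract}

\section{Introduction}

Packets that follow paths with congestion $C$ and maximum length (dilation) $D$ can be delivered in $O(C+D)$ steps, and this is optimal~\cite{LMR94}. If the paths are chosen selfishly, one would like a player cost under which equilibria exist and have small $C+D$.

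Busch and Kannan~\cite{BK08} examined three costs built from the bottleneck congestion $C_i$ and the length $D_i$ of the path of player $i$. The \emph{max game}, with cost $\max(C_i,D_i)$, always has a pure equilibrium. However, its price of anarchy ($PoA$) can be linear in the largest allowed length $L$, even if the optimal values $C^*$ and $D^*$ are both $1$. The \emph{sum game}, with cost $C_i+D_i$, need not have a pure equilibrium. In the \emph{sum-bucket game}, lengths between consecutive powers of two are treated as equal, and paths in different buckets ignore one another. This game always has a pure equilibrium, and its price of anarchy is at most $C^*D^*/(C^*+D^*)$ times a poly-logarithmic factor.

Buckets have a price. Each one is a separate service class on every link, and the loads of different buckets can pile up on an edge without any player noticing. The first open problem of~\cite{BK08} is whether another function of the two criteria, such as a weighted sum, gives similar or better results. We prove a lower bound that holds for all monotone cost functions and all patterns of interference between lengths. It is tight, up to a constant factor, for every number of classes.

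As in~\cite{BK08}, equilibria are pure and each player has a prescribed set of paths. A \emph{rule} says which path lengths each length \emph{sees}. It charges player $i$ the amount $f(\C_i,D_i)$, where $\C_i$ is the bottleneck congestion caused by the paths that $i$ sees and $f$ is nondecreasing in both arguments. Besides the three games above, this covers priority for short paths, and schemes in which a path competes only with paths of similar length. A rule is \emph{stable} if every instance has an equilibrium. Its \emph{overhead} is the least $\rho$ for which all equilibria on $n$-node graphs, for all $n$, satisfy
$$C+D\le\rho\, D^*(C^*+\lg n).$$
This inequality implies $PoA\le\rho\,\bigl(\frac{C^*D^*}{C^*+D^*}+\lg n\bigr)$, so $\rho$ plays the part of the poly-logarithmic factor of~\cite{BK08}.

\subsection{Stability}

We first show that stability leaves a rule little freedom. In a stable rule of finite overhead, seeing is an equivalence relation on the lengths that are at least $100$ (Lemmas~\ref{lemma:equivalence} and~\ref{lemma:unresponsive}). Apart from very short paths, such a rule therefore consists of buckets.

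Inside a bucket, a stable rule cannot consistently trade congestion against length. Take two lengths $100\le a\le b$ in one bucket. At some level of congestion, either a player refuses the shorter length when it comes with one more unit of congestion, or a player stays with the shorter length although it has $\Omega(b)$ times the congestion (Lemma~\ref{lemma:dichotomy}).

Both facts come from one construction, in which players pass a bit around a cycle that negates it. A player can influence an edge without being influenced in return if that edge is less congested than its own bottleneck. So a bit travels easily from high congestion to low congestion. To close the cycle the bit has to be lifted back, and either an irregular interference pattern or a trade-off between two lengths makes this possible. Since $f$ may be constant on long intervals, lifting can consume many copies of the bit, and the cycle has to produce them.

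The same construction settles the case of one class and a cost function that is homogeneous of degree one. Such a rule is stable for all $L$ if and only if its cost is $\max(\alpha C_i,\gamma D_i)$ (Theorem~\ref{theorem:homogeneous}). In particular, every weighted sum with positive weights is unstable for large $L$.

\subsection{Price of Anarchy}

Our main result is that the smallest overhead of a stable rule with $k$ classes is $\Theta(\Lambda(k,L))$, where
$$
\Lambda(k,L)=\min_{j\in\{1,\dots,k\}} jL^{1/j}
=\begin{cases} kL^{1/k} & \text{if } k\le\ln L,\\ \Theta(\log L) & \text{if } k>\ln L.\end{cases}
$$
For the lower bound (Theorem~\ref{theorem:lower}) we find, for every such rule, an instance with $C^*\ge\lg n$ and
$$PoA=\Omega\left(\Lambda(k,L)\cdot\frac{C^*D^*}{C^*+D^*}\right).$$
Roughly, the factor $L^{1/k}$ arises because some bucket holds very different lengths, and the factor $k$ arises because different buckets can crowd the same edge. Geometric buckets attain the bound (Theorem~\ref{theorem:upper}).

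By comparison, the sum game has overhead at most $8$: its equilibria are good whenever they exist. So the whole factor $\Lambda(k,L)$ is due to the requirement of stability.

\subsection{Related Work}

The closest work is~\cite{BK08} and its development by Busch, Kannan and Vasilakos~\cite{BKV12}, who interpret buckets as service classes. These papers analyze particular rules. The tightness example of~\cite{BK08} shows that the term $C^*D^*/(C^*+D^*)$ is needed, but it forces no growing factor in front of that term. We know of no earlier lower bound on this factor that grows with $L$ and applies to all stable rules. Games with the single criterion $C_i$ were studied in~\cite{BO07,BM09}. Kannan and Busch~\cite{KB10} obtain a poly-logarithmic price of anarchy for congestion by charging $\sum_{e\in p_i}2^{C_e}$. That cost depends on every edge of the path, so it is not a rule in our sense.

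Feldotto, Leder and Skopalik~\cite{FLS16} study weighted sums of a latency and a bottleneck cost, and give games without pure equilibria. Which ways of aggregating resource costs guarantee equilibria is studied in~\cite{FLS17,Kuk07}. In these models a counterexample may choose a cost function for each resource. Here all edges are identical, and the construction must work with whatever function the designer has chosen. The program of optimizing the price of anarchy over all rules that guarantee pure equilibria comes from the work of Chen, Roughgarden and Valiant on cost sharing~\cite{CRV10}.

We borrow several tools. Passive players are used in~\cite{BK08}, and Lemma~\ref{lemma:bad} builds on the tightness examples given there. Passing bits between players whose costs lie on decreasing scales is familiar from hardness proofs for congestion games~\cite{HHKS13,SV08}. Lemma~\ref{lemma:greedy} is the lexicographic argument of~\cite{BK08,BM09,HKM09}. Lemma~\ref{lemma:upper} uses exponential edge weights, as in online routing~\cite{AAFPW97}.

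\subsection*{Outline of Paper}

Section~\ref{section:definitions} defines rules and their overhead. Section~\ref{section:stability} derives the restrictions that stability imposes, and Section~\ref{section:anarchy} turns them into tight bounds. Section~\ref{section:conclusions} lists open questions. The appendix proves Lemma~\ref{lemma:greedy} and Theorem~\ref{theorem:homogeneous}.

\section{Definitions}
\label{section:definitions}

We write $\lg$ for $\log_2$, and we assume $L\ge100$. An \emph{instance} consists of a simple graph with $n$ nodes and a finite nonempty set of players. Each player has a source, a destination, and a nonempty set of simple paths between them, with lengths in $\{1,\dots,L\}$. A player with only one path is \emph{passive}. A \emph{routing} $\p$ selects a path $p_i$ for each player $i$, and $(P;\p_{-i})$ is the routing obtained when $i$ switches to $P$.

The congestion $C_e(\p)$ of an edge $e$ is the number of selected paths that contain it. Put $D_i=|p_i|$, $C(\p)=\max_eC_e(\p)$ and $D(\p)=\max_iD_i$. The \emph{social cost} is $C(\p)+D(\p)$. We denote by $\p^*$ a routing of minimum social cost, and put $C^*=C(\p^*)$ and $D^*=D(\p^*)$.

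A \emph{rule} consists of a reflexive relation ``$d$ sees $d'$'' on the lengths $\{1,\dots,L\}$ and a real function $f(c,d)$, defined for positive integers $c$ and lengths $d$, which is nondecreasing in each argument. The \emph{visible congestion} and the \emph{cost} of player $i$ are
$$
\C_i(\p)=\max_{e\in p_i}\bigl|\{j: e\in p_j \text{ and } D_i \text{ sees } D_j\}\bigr|,
\qquad pc_i(\p)=f(\C_i(\p),D_i).
$$
The rule \emph{has $k$ classes} if the lengths can be partitioned into at most $k$ sets so that whether $d$ sees $d'$ depends only on the sets that contain them. The classes need not be intervals. By reflexivity, lengths in one class see each other. Every rule has $L$ classes. A \emph{bucket rule} is one in which seeing is an equivalence relation, and its \emph{buckets} are the equivalence classes.

A \emph{Nash-routing} is a routing in which no player can strictly lower its cost by switching paths. A rule is \emph{stable} if every instance has a Nash-routing. The $PoA$ of an instance is the largest social cost of a Nash-routing divided by $C^*+D^*$. The \emph{overhead} of a rule is
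$$\rho=\sup\frac{C(\p)+D(\p)}{D^*(C^*+\lg n)},$$
taken over all instances, Nash-routings $\p$ and optimal routings $\p^*$.

We describe instances by means of node-disjoint \emph{marked edges}. A path is specified by the set $X$ of its marked edges and by a length $d\ge3|X|+2$. To realize such a description, give each player a new source and a new destination. For each of its paths, join the source, the edges of $X$ and the destination by $|X|+1$ connecting paths. These have new interior nodes, at least two edges each, and $d-|X|$ edges in total. The graph and the paths are then simple. An unmarked edge belongs to only one path, so it has no effect on visible congestion. The number of nodes added for a player is at most the total length of its paths.

For a length $b\ge100$ put $m(b)=\lfloor(b-5)/3\rfloor$. A path of length $b$ can have $m(b)+1$ marked edges, and
$$\max(31,b/4)\le m(b)\le b/3.$$

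\section{Stability of Bicriteria Rules}
\label{section:stability}

We first construct a family of games without Nash-routings. We then use it to restrict the form of stable rules.

\subsection{Games without Nash-routings}
\label{section:cycle}

Fix a rule and lengths $a,b,g\ge100$, not necessarily distinct, such that $b$ sees both $a$ and $g$. Write
$$S(c)=f(c,a),\qquad T(c)=f(c,b),\qquad m=m(b).$$
Fix also integers $y\ge1$ and $2\le h_0<h_1<\dots<h_J$ with
\begin{equation}
\label{eqn:jump}
T(h_j-1)<T(h_j)\qquad(1\le j\le J).
\end{equation}
All paths will have length $a$, $b$ or $g$, so a path of length $b$ sees every path. Each passive player will use exactly one marked edge.

The other players are grouped into \emph{layers}. A layer has a \emph{rank} in $\{0,\dots,J\}$, a \emph{width} $w\ge1$, and two \emph{rails} numbered $0$ and $1$. Each rail consists of $w$ \emph{output paths}, which belong to $w$ different players. The layer \emph{shows} the bit $\sigma$ in a routing if all paths of rail $\sigma$ are selected and no path of rail $1-\sigma$ is selected. A layer reads its predecessor through marked edges that we call its \emph{input edges}. If the predecessor has rank $j$, the layer is of one of the following two kinds.

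\begin{itemize}
\item
A \emph{splitter} has rank $j-1$, so it requires $j\ge1$. It has $w$ players. Each has two paths of length $b$, one in each rail. Every path of rail $\sigma$ has an input edge of its own. This edge also lies on exactly one output path of rail $1-\sigma$ of the predecessor, and on the paths of $h_j-2$ passive players of length $g$.

\item
A \emph{lifter} may have any rank, and it has an integer \emph{height} $z\ge2$. It has $2w$ players, one for each output path. An output path has length $a$ and contains a marked edge that it shares only with $z-1$ passive players of length $a$. The second path of the player is its \emph{idle path}. It has length $b$, and its only marked edge is an input edge. Each input edge is assigned to a rail $\sigma$. It lies on the idle paths of at most $y$ players, all from rail $\sigma$, and on exactly $h_j-1$ output paths of rail $\sigma$ of the predecessor.
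\end{itemize}

The marked edges lie on no other paths. An output path may contain at most $\phi$ input edges of the next layer, where $\phi=m$ in a splitter and $\phi=1$ in a lifter. So all paths are long enough for their marked edges. A layer with parameters $w,j,\phi$ can be followed by
\begin{equation}
\label{eqn:width}
\text{a splitter of any width up to }\phi w,
\quad\text{or}\quad
\text{a lifter of any width up to }\phi y\lfloor w/h_j\rfloor .
\end{equation}
The first bound is immediate. For the second, form $\lfloor w/h_j\rfloor$ disjoint groups of $h_j-1$ paths in each rail, and route each group through up to $\phi$ input edges.

Consider a lifter of rank $j'$ and height $z$ whose predecessor has rank $j$. We call it \emph{sound} if
\begin{enumerate}
\item[(a)] $T(y)<S(z)<T(h_j)$, and
\item[(b)] a selected output path costs exactly $S(z)$ whenever the input edge of the next layer on it, if there is one, has congestion at most $h_{j'}$.
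\end{enumerate}

A \emph{twisted cycle} is a sequence of layers in which the first, called the \emph{master}, is a splitter of width $1$. Every other layer has the preceding layer as its predecessor. The predecessor of the master is the last layer, with the numbers of its two rails exchanged.

\begin{lemma}
\label{lemma:cycle}
A twisted cycle whose lifters are all sound has no Nash-routing.
\end{lemma}

\begin{proof}
Suppose that $\p$ is a Nash-routing. By the cost of a path $P$ of player $i$ we mean $pc_i(P;\p_{-i})$. Call a layer of rank $j$ \emph{shielded} if $C_e(P;\p_{-i})\le h_j$ for each of its output paths $P$, with owner $i$, and each input edge $e\in P$ of the next layer.

We show that all layers are shielded, going backwards from the last one. Take a layer of rank $j$ and an input edge $e$ of the next layer. If the next layer is a splitter, as it is for the last layer, then only $h_j$ paths in the instance contain $e$, and we are done. Otherwise the next layer is a lifter, which we already know to be shielded. By soundness its output paths cost $S(z)<T(h_j)$. If an idle path through $e$ is selected, then $C_e(\p)\le h_j-1$, since otherwise its owner would pay at least $T(h_j)$ and would switch. If none is selected, then $C_e(\p)\le h_j-1$ by construction. One switch adds at most $1$ to $C_e(\p)$, so the layer is shielded.

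Next we show that if a layer of rank $j$ shows $\sigma$, then so does the layer that reads it.

Suppose the reader is a splitter, and consider one of its players. On the path in rail $\sigma$, the input edge has congestion $h_j-1$, counting the player. By shielding, the other edges have congestion at most $h_{j-1}\le h_j-1$. So this path costs $T(h_j-1)$. On the path in rail $1-\sigma$, the input edge has congestion $h_j$, counting the player, so this path costs at least $T(h_j)$. By~\eqref{eqn:jump}, the player selects rail $\sigma$.

Suppose the reader is a lifter. All its output paths cost $S(z)$. The idle path of a player from rail $\sigma$ costs at least $T(h_j)>S(z)$, so the player selects its output path. The idle path of a player from rail $1-\sigma$ costs at most $T(y)<S(z)$, so the player selects its idle path.

The master has a single player, so it shows some bit $\sigma$. Hence every layer shows $\sigma$. The master reads the last layer with the rails exchanged, so it also shows $1-\sigma$. This is a contradiction.
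\end{proof}

We now build a twisted cycle from two lengths whose costs interleave.

\begin{lemma}
\label{lemma:interleave}
Let $a,b\ge100$ see each other. Suppose that integers $y\ge1$ and $2\le h_0<\dots<h_4$ satisfy~\eqref{eqn:jump} with $J=4$, and also
\begin{align}
&T(y)<S(h_{j+1})<T(h_j)\qquad(0\le j\le3),\label{eqn:interleave}\\
&h_0\le\min(m^3,my/4).\label{eqn:gain}
\end{align}
Then some instance, of size polynomial in $a$, $b$ and $h_4$, has no Nash-routing.
\end{lemma}

\begin{proof}
Take $g=a$. A lifter that follows a layer of rank $j$ will have rank $j+1$ and height $h_{j+1}$. It is sound: (a) is~\eqref{eqn:interleave}, and (b) holds because the edge shared with the $h_{j+1}-1$ passive players is then a bottleneck of the output path.

Begin with a master of rank $3$. Follow it with splitters of ranks $2,1,0$ and widths $m,m^2,m^3$. We now have a splitter of rank $0$ and width $w\ge h_0$. For any such splitter,
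$$my\lfloor w/h_0\rfloor\ge\frac{myw}{2h_0}\ge2w.$$
So by~\eqref{eqn:width} we may append a lifter of rank $1$ and width $2w$, and then a splitter of rank $0$ and width $2w$. Repeat this doubling until the width is at least $h_4^4$. Then append lifters of ranks $1,2,3,4$ and widths $h_4^3,h_4^2,h_4,1$, as~\eqref{eqn:width} allows. The last layer has rank $4$, so it can be the predecessor of the master, and Lemma~\ref{lemma:cycle} applies.

There are $O(\log h_4)$ layers, each of width at most $\max(m^3,2h_4^4)$. There are at most $2h_4$ passive players for each other player. This gives the size bound.
\end{proof}

\subsection{The Structure of Stable Rules}

Call a rule \emph{responsive} if for all lengths $d,d'\ge100$ and every $c$ there is an $x$ with $f(x,d)>f(c,d')$. In words, enough congestion makes any path worse than a given alternative. Lemma~\ref{lemma:unresponsive} will show that every rule of finite overhead is responsive.

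\begin{lemma}
\label{lemma:equivalence}
In a stable responsive rule, seeing is an equivalence relation on $\{100,\dots,L\}$.
\end{lemma}

\begin{proof}
It suffices to show that if $b$ sees $a$ and $g$, then $a$ sees $g$. Indeed, the case $g=b$ gives symmetry, and transitivity then follows. Suppose that $b$ sees $a$ and $g$, but $a$ does not see $g$.

Put $y=1$. By responsiveness there are $z\ge2$ and $h_0\ge2$ with $T(1)<S(z)<T(h_0)$. Choose $J$ with $m^{J-1}\ge h_0$. Responsiveness also shows that $T$ increases infinitely often, so there are $h_0<h_1<\dots<h_J$ that satisfy~\eqref{eqn:jump}.

Take a master of rank $J-1$, followed by splitters of ranks $J-2,\dots,0$ and widths $m,\dots,m^{J-1}$. Close the twisted cycle with a lifter of width $1$, rank $J$ and height $z$. On an input edge of the master, an output path of the lifter sees none of the passive players, since they have length $g$. It therefore sees at most $2\le z$ paths there, and it always costs $S(z)$. So the lifter is sound, and Lemma~\ref{lemma:cycle} contradicts stability.
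\end{proof}

\begin{lemma}
\label{lemma:dichotomy}
Let the lengths $100\le a\le b$ see each other in a stable rule. Put $m=m(b)$ and $Q=\lfloor m/4\rfloor$. Then there is an integer $c$ with $m^2\le c\le m^7$ such that
$$f(c,b)\le f(c+1,a)\qquad\text{or}\qquad f(Qc,a)\le f(c,b).$$
Stability is needed only for instances of size $b^{O(1)}$.
\end{lemma}

\begin{proof}
Suppose not. Since $S\le T$, we have
\begin{equation}
\label{eqn:neither}
S(c+1)<T(c)<S(Qc)\le T(Qc)\qquad(m^2\le c\le m^7).
\end{equation}
Put $y=m^2$ and $h_0=Qy$. Then~\eqref{eqn:gain} holds. For $j=0,\dots,3$, let $h_{j+1}$ be the least integer with $T(h_{j+1})>T(h_j)$. By~\eqref{eqn:neither} and induction, it exists and $h_j<h_{j+1}\le Qh_j\le m^{j+4}$. By minimality $T(h_{j+1}-1)=T(h_j)$, which gives~\eqref{eqn:jump}. Finally, \eqref{eqn:neither} at $c=y$ and at $c=h_{j+1}-1$ gives
$$T(y)<S(h_0)\le S(h_{j+1})<T(h_{j+1}-1)=T(h_j).$$
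This is~\eqref{eqn:interleave}. Lemma~\ref{lemma:interleave} now yields an instance of size $b^{O(1)}$ without a Nash-routing.
\end{proof}

\subsection{Existence of Nash-routings}
\label{section:existence}

The stability proofs of~\cite{BK08} extend to the following two families of rules.

\begin{lemma}
\label{lemma:greedy}
Under each of the following rules, every sequence of improving switches is finite, and hence the rule is stable:
\begin{enumerate}
\item[(i)] a bucket rule with $f(c,d)=c+u(d)$, where $u$ is constant on each bucket;
\item[(ii)] a one-class rule with $f(c,d)=\max(\alpha c,\gamma d)$, where $\alpha,\gamma\ge0$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lemma:interleave} shows that there are no other homogeneous examples with one class. Both proofs are in the appendix.

\begin{theorem}[Stability of homogeneous costs]
\label{theorem:homogeneous}
Let $f:(0,\infty)^2\to[0,\infty)$ be nondecreasing in each argument, with $f(tc,td)=tf(c,d)$ for all $t>0$. The one-class rule with cost function $f$ is stable for every $L$ if and only if $f(c,d)=\max(\alpha c,\gamma d)$ for some $\alpha,\gamma\ge0$.
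\end{theorem}

\section{Price of Anarchy in Stable Rules}
\label{section:anarchy}

We first show that both alternatives of Lemma~\ref{lemma:dichotomy} lead to poor Nash-routings. We then give rules that match the resulting bound.

\subsection{A Lower Bound for All Stable Rules}

Call an instance \emph{$\lambda$-bad} if all its optimal routings have the same values $C^*$ and $D^*$, if $C^*\ge\lg n$, and if it has a Nash-routing with $C\ge\lambda C^*D^*$. Such an instance has $PoA\ge\lambda C^*D^*/(C^*+D^*)$, and it shows that $\rho\ge\lambda/2$.

\begin{lemma}
\label{lemma:bad}
Let $b,d,\ell_1,\dots,\ell_s\ge100$ be lengths, with $s\ge1$, such that $d$ sees $b$ and $\ell_i$ does not see $\ell_j$ for $i\ne j$. Let $m=m(b)$, and let $q\ge1$ and $c\ge m^2$ be integers with
$$f(c,b)\le f(c+1,d)\qquad\text{and}\qquad f(qc,\ell_i)\le f(c+1,d)\quad(1\le i\le s).$$
Put $B=\max(b,d,sq,\ell_1,\dots,\ell_s)$, and suppose that $2c/m\ge\lg(5B^2c)$. Then there is an $\frac{sqb}{16d}$-bad instance with $n\le5B^2c$.
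\end{lemma}

\begin{proof}
Take $sq+1$ disjoint sets of $m$ marked edges, called \emph{trunks} and numbered $0,\dots,sq$. Take one further marked edge, the \emph{hub}. There are two kinds of non-passive players. Each has a \emph{home path} and a \emph{detour}. A detour has length $d$ and one marked edge.
\begin{itemize}
\item Trunk $t$ has a group of $c$ \emph{residents}. Their home paths have length $b$ and contain all edges of trunk $t$. Their detours use trunk $t+1$ modulo $sq+1$.
\item For each $i$ there are $qc$ \emph{visitors} whose home paths have length $\ell_i$ and have the hub as their only marked edge. The $sqc$ visitors are divided into $sq$ groups of $c$, and the detours of group $t$ use trunk $t$.
\end{itemize}
The detours of each group are spread as evenly as possible over the $m$ edges of their trunk. Finally, add a separate marked edge with $H=2\lceil c/m\rceil$ passive players of length $d$.

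Because of the passive players, every routing has $C\ge H$ and $D\ge d$. Selecting all detours attains both bounds, since at most two groups use each trunk. So every optimal routing has $C^*=H$ and $D^*=d$.

Now select all home paths. A resident pays $f(c,b)$. A visitor of length $\ell_i$ pays $f(qc,\ell_i)$, since on the hub it sees only the paths of its own length. A player who switches to its detour joins $c$ paths of length $b$ and pays $f(c+1,d)$. So this is a Nash-routing. Since $H\le4c/m\le16c/b$, the hub has congestion
$$sqc\ge\frac{sqb}{16d}\,C^*D^*.$$

There are $(2sq+1)c+H\le(2B+2)c$ players, and each adds at most $2B$ nodes. The marked edges have $2((sq+1)m+2)\le B^2$ nodes. Hence $n\le5B^2c$, and so $\lg n\le2c/m\le C^*$.
\end{proof}

\begin{lemma}
\label{lemma:unresponsive}
A rule that is not responsive has $\lambda$-bad instances for every $\lambda$.
\end{lemma}

\begin{proof}
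There are lengths $\ell,b\ge100$ and an integer $c_0$ such that $f(x,\ell)\le f(c_0,b)$ for all $x$. Apply Lemma~\ref{lemma:bad} with $d=b$, $s=1$, $\ell_1=\ell$ and a positive integer $q\ge16\lambda$. All its conditions hold once $c$ is large enough.
\end{proof}

\begin{theorem}[Price of anarchy in stable rules]
\label{theorem:lower}
Let $L\ge100$. Every stable rule with $k$ classes has an instance with $C^*\ge\lg n$ and
$$PoA\ge10^{-6}\,\Lambda(k,L)\cdot\frac{C^*D^*}{C^*+D^*}.$$
Hence its overhead is $\Omega(\Lambda(k,L))$. For a bucket rule the instance has $n\le L^9$, and stability is needed only for instances of size $L^{O(1)}$.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(k,L)$. We find a $10^{-6}\Lambda$-bad instance. We may assume that seeing is an equivalence relation on $\{100,\dots,L\}$. For a bucket rule this is given. For any other rule, either Lemma~\ref{lemma:equivalence} provides it or Lemma~\ref{lemma:unresponsive} finishes the proof.

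There are $K\le k$ equivalence classes. Let $100=\ell_1<\dots<\ell_K$ be their least elements, and put $\ell_{K+1}=L+1$. Then
$$\prod_{s=1}^K\frac{s\,\ell_{s+1}}{\ell_s}=K!\,\frac{L+1}{100}.$$
Since $K!\ge(K/3)^K$, some factor is at least $KL^{1/K}/300\ge\Lambda/300$. Fix such an $s$, and put $b=\ell_{s+1}-1$. Using $\ell_s\ge s$ and $b\ge\ell_{s+1}/2$, we get
\begin{equation}
\label{eqn:gap}
b\ \ge\ \frac{sb}{\ell_s}\ \ge\ \frac{\Lambda}{600}.
\end{equation}
Let $a$ be the least element of the equivalence class of $b$. Since $b<\ell_{s+1}$, we have $a\le\ell_s\le b$. Take $m$, $Q$ and $c$ from Lemma~\ref{lemma:dichotomy}.

In both cases below we apply Lemma~\ref{lemma:bad} with $B=b$. Its size condition holds: from $c\ge m^2\ge961$ we get $5b^2c\le80m^2c\le c^3$, and $3\lg c\le2\sqrt c\le2c/m$.

\begin{itemize}
\item
$f(c,b)\le f(c+1,a)$. Take $d=a$, $q=1$, and the lengths $\ell_1,\dots,\ell_s$. These do not see one another, and $f(c,\ell_i)\le f(c,b)\le f(c+1,a)$. The instance is $\frac{sb}{16a}$-bad, and $\frac{sb}{16a}\ge\Lambda/9600$ by~\eqref{eqn:gap}.

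\item
$f(Qc,a)\le f(c,b)$. Take $d=b$, $q=Q$, and $a$ as the only visitor length. The conditions hold because $f(Qc,a)\le f(c,b)\le f(c+1,b)$. The instance is $\frac{Q}{16}$-bad. Since $Q\ge m/5\ge b/20$, inequality~\eqref{eqn:gap} gives $\frac{Q}{16}\ge\Lambda/192000$.
\end{itemize}
In both cases $n\le5b^2m^7\le L^9$. For a bucket rule, stability was used only in Lemma~\ref{lemma:dichotomy}.
\end{proof}

\subsection{Matching Bucket Rules}

The next lemma does not assume stability, so it applies to the sum game as well.

\begin{lemma}
\label{lemma:upper}
Consider a bucket rule with at most $k$ buckets and $f(c,d)=c+u(d)$, where $d\le u(d)\le rd$ for all lengths $d$. Its overhead is at most $4(k+1)r$.
\end{lemma}

\begin{proof}
Let $\p$ be a Nash-routing, let $\p^*$ be optimal, and put $\Delta=rD^*\ge1$. A \emph{slot} is a pair consisting of an edge and a bucket that contains the length of some available path. There are at most $n^3$ slots. We identify a path with the set of slots formed by its edges and its own bucket. Let $x_v$ be the number of paths of $\p$ that contain slot $v$, and put $w_v=2^{x_v/\Delta}$.

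Player $i$ does not gain by switching to $p_i^*$, so
\begin{equation}
\label{eqn:nash}
\C_i+D_i\le pc_i(\p)\le\max_{v\in p_i^*}x_v+1+u(|p_i^*|)\le\max_{v\in p_i^*}x_v+2\Delta .
\end{equation}
Since $t\le2^t$ for all real $t$, it follows that
$$\sum_{v\in p_i}w_v\le D_i\,2^{\C_i/\Delta}\le\Delta\,2^{(\C_i+D_i)/\Delta}\le4\Delta\sum_{v\in p_i^*}w_v .$$
Each slot lies on at most $C^*$ paths of $\p^*$. Summing over the players therefore gives $\sum_vx_vw_v\le4\Delta C^*\sum_vw_v$. With $t_v=x_v/\Delta-4C^*$, this says that $\sum_vt_v2^{t_v}\le0$. Every term of this sum is at least $-1$, so every term is at most $n^3$. Hence $t_v\le3\lg n$, that is,
$$x_v\le X:=\Delta(4C^*+3\lg n)\qquad\text{for all slots }v.$$
Thus $C(\p)\le kX$, and~\eqref{eqn:nash} gives $D(\p)\le X+2\Delta$. As $(k+1)\lg n\ge2$, the social cost is at most $4(k+1)\Delta(C^*+\lg n)$.
\end{proof}

\begin{theorem}[Optimal overhead with $k$ classes]
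\label{theorem:upper}
For all $L\ge100$ and $k\ge1$ there is a stable bucket rule with at most $k$ buckets and overhead at most $8\Lambda(k,L)$. Hence the infimum of the overhead over all stable rules with $k$ classes is $\Theta(\Lambda(k,L))$.
\end{theorem}

\begin{proof}
Let $j\le k$ attain the minimum in $\Lambda(k,L)$, and put $r=L^{1/j}$. Let $u(d)$ be the least of $r,r^2,\dots,r^j$ that is at least $d$, so that $d\le u(d)\le rd$. Use the level sets of $u$ as buckets, and let $f(c,d)=c+u(d)$. This rule is stable by Lemma~\ref{lemma:greedy}. By Lemma~\ref{lemma:upper} its overhead is at most $4(j+1)r\le8jr$. Theorem~\ref{theorem:lower} gives the matching lower bound.
\end{proof}

\begin{corollary}
\label{corollary:summary}
The following hold as $L$ grows.
\begin{enumerate}
\item[(i)] The sum game has overhead at most $8$, while every stable rule with one class has overhead $\Omega(L)$.
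\item[(ii)] The sum-bucket game of~\cite{BK08} has overhead $O(\log L)$, and every stable rule has overhead $\Omega(\log L)$.
\item[(iii)] For a stable rule to have overhead $(\log L)^{O(1)}$, it is necessary and sufficient to allow on the order of $\log L/\log\log L$ classes.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use Lemma~\ref{lemma:upper} with $k=r=1$, and Theorem~\ref{theorem:lower} with $\Lambda(1,L)=L$. The sum-bucket game has $\lfloor\lg L\rfloor+1$ buckets and $u(d)=2^{\lfloor\lg d\rfloor+1}-1$, so Lemma~\ref{lemma:upper} applies with $r=2$. Since $jL^{1/j}\ge e\ln L$ for all $j$, we obtain (ii). For (iii), note that $\Lambda(k,L)\ge L^{1/k}$, and that $\Lambda(k,L)=O(\log^2L)$ for $k=\lceil\lg L/\lg\lg L\rceil$.
\end{proof}

\section{Conclusions}
\label{section:conclusions}

For monotone costs that depend on bottleneck congestion and length, we have determined up to a constant how much overhead the guarantee of a pure equilibrium requires. With one class, every stable rule loses a factor of order $L$ against the sum game. More classes reduce the loss to $\Theta(\log L)$ and no further, and the doubling buckets of Busch and Kannan already reach this value.

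Our lower bound concerns the worst case over all values of $C^*$ and $D^*$. It would be useful to know the trade-off when one of them is held fixed. Our constructions also rely on prescribed strategy sets, and we do not know whether the bound persists when each player may use every path of length at most $L$. Finally, one could let a path count fractionally towards the congestion that another path sees, and ask whether such a rule can be stable with overhead $o(\log L)$.

\begin{thebibliography}{99}

\bibitem{AAFPW97}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts.
On-line routing of virtual circuits with applications to load balancing and machine scheduling.
\emph{Journal of the ACM}, 44(3), 1997.

\bibitem{BO07}
R.~Banner and A.~Orda.
Bottleneck routing games in communication networks.
\emph{IEEE Journal on Selected Areas in Communications}, 25(6):1173--1179, 2007.

\bibitem{BK08}
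C.~Busch and R.~Kannan.
Bicriteria optimization in routing games.
arXiv:0801.4851, 2008.

\bibitem{BKV12}
C.~Busch, R.~Kannan, and A.~V. Vasilakos.
Approximating congestion + dilation in networks via ``quality of routing'' games.
\emph{IEEE Transactions on Computers}, 61(9), 2012.

\bibitem{BM09}
C.~Busch and M.~Magdon-Ismail.
Atomic routing games on maximum congestion.
\emph{Theoretical Computer Science}, 410(36):3337--3347, 2009.

\bibitem{CRV10}
H.-L. Chen, T.~Roughgarden, and G.~Valiant.
Designing network protocols for good equilibria.
\emph{SIAM Journal on Computing}, 39(5), 2010.

\bibitem{FLS16}
M.~Feldotto, L.~Leder, and A.~Skopalik.
Congestion games with mixed objectives.
In \emph{Proc.\ COCOA}, pages 655--669, 2016. arXiv:1607.05143.

\bibitem{FLS17}
M.~Feldotto, L.~Leder, and A.~Skopalik.
Congestion games with complementarities.
arXiv:1701.07304, 2017.

\bibitem{HHKS13}
T.~Harks, M.~Hoefer, M.~Klimm, and A.~Skopalik.
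Computing pure Nash and strong equilibria in bottleneck congestion games.
\emph{Mathematical Programming}, 141:193--215, 2013.

\bibitem{HKM09}
T.~Harks, M.~Klimm, and R.~H. M\"ohring.
Strong Nash equilibria in games with the lexicographical improvement property.
In \emph{Proc.\ WINE}, pages 463--470, 2009.

\bibitem{KB10}
R.~Kannan and C.~Busch.
Bottleneck routing games with low price of anarchy.
arXiv:1003.4307, 2010.

\bibitem{Kuk07}
N.~S. Kukushkin.
Congestion games revisited.
\emph{International Journal of Game Theory}, 36(1):57--83, 2007.

\bibitem{LMR94}
F.~T. Leighton, B.~M. Maggs, and S.~B. Rao.
Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps.
\emph{Combinatorica}, 14:167--186, 1994.

\bibitem{SV08}
A.~Skopalik and B.~V\"ocking.
Inapproximability of pure Nash equilibria.
In \emph{Proc.\ STOC}, pages 355--364, 2008.

\end{thebibliography}

\appendix

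\section{Additional Proofs of Section~\ref{section:existence}}

\begin{proof}[Proof of Lemma~\ref{lemma:greedy}]
Let player $i$ lower its cost from $z$ to $z'$, and let $\p'$ be the new routing. Suppose that the cost of another player $j$ rises. Then $\C_j$ has risen. So $j$ is in the bucket of the new path of $i$, and $\C_j(\p')$ is attained on an edge of that path. Hence $\C_j(\p')\le\C_i(\p')$.

In case (i) the two players have the same value of $u$, so $pc_j(\p')\le z'$. In case (ii) the cost of $j$ has risen while its length is unchanged, so $pc_j(\p')=\alpha\C_j(\p')\le z'$.

Therefore, for every $t\ge z$, the number of players with cost at least $t$ does not increase, and for $t=z$ it decreases. So the vector of player costs, sorted in decreasing order, decreases lexicographically. There are finitely many routings, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:homogeneous}]
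Weighted maxima are stable by Lemma~\ref{lemma:greedy}. Conversely, suppose that the rule is stable for every $L$. Changing each argument of $f$ by a factor of at most $t$ changes its value by a factor of at most $t$, so $f$ is continuous. Call $x_0>0$ \emph{rising} if $f(x,1)<f(x_0,1)$ for all $0<x<x_0$. We claim that
\begin{equation}
\label{eqn:rising}
f(x_0,\delta)=f(x_0,1)\qquad\text{for all rising $x_0$ and all }0<\delta\le1.
\end{equation}

Suppose that this fails at $x_0$. By continuity there is a rational $\delta\in(0,1)$ with $f(x_0/2,1)<f(x_0,\delta)<f(x_0,1)$. For $x_1<x_0$ close enough to $x_0$ we then have
\begin{equation}
\label{eqn:chain}
f(x_0/2,1)<f(x_1,\delta)\le f(x_0,\delta)<f(x_1,1).
\end{equation}
Let $b$ be a large integer such that $a=\delta b$ is an integer and $a\ge100$. In the notation of Section~\ref{section:cycle}, $S(c)=bf(c/b,\delta)$ and $T(c)=bf(c/b,1)$. Put $y=\lfloor x_0b/2\rfloor$ and $h_0=\lceil x_1b\rceil$.

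The function $f(\cdot,1)$ is continuous and not constant on $[x_1,x_0]$. So, for large $b$, the function $T$ takes at least five values on the integers of $[x_1b,x_0b]$. Hence there are integers $h_0<h_1<\dots<h_4\le x_0b$ that satisfy~\eqref{eqn:jump}. Condition~\eqref{eqn:interleave} follows from~\eqref{eqn:chain} and monotonicity. Condition~\eqref{eqn:gain} holds for large $b$, since $m$, $y$ and $h_0$ are all $\Theta(b)$. Lemma~\ref{lemma:interleave} now contradicts stability for $L=b$. This proves~\eqref{eqn:rising}.

Put $\gamma=\inf_xf(x,1)$ and $\alpha=\inf_xf(x,1)/x$, so that $f(x,1)\ge\max(\alpha x,\gamma)$. Suppose that $f(x,1)>\gamma$. Then there is a least $x_0>0$ with $f(x_0,1)=f(x,1)$. It is rising, and $x_0\le x$. For all $x'\ge x_0$, homogeneity and~\eqref{eqn:rising} give
$$\frac{f(x',1)}{x'}=\frac{f(x_0,x_0/x')}{x_0}=\frac{f(x_0,1)}{x_0}.$$
The ratio $f(x',1)/x'=f(1,1/x')$ is nonincreasing in $x'$, so this constant value is $\alpha$. Thus $f(x,1)=\alpha x$. We conclude that $f(x,1)=\max(\alpha x,\gamma)$ for all $x$, and homogeneity gives $f(c,d)=\max(\alpha c,\gamma d)$.
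\end{proof}

\end{document}
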